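# Short Proofs for Robust Nonparametric Regression on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henry and Rodriguez (2009) studied local $M$-estimators of a regression function on a Riemannian manifold, with kernel and with nearest neighbor weights. We give short, self-contained proofs of strong uniform consistency and asymptotic normality that treat both kinds of weights at once. The sample is i.i.d., the score is odd and bounded, the errors are symmetric and the kernel has compact support. Consistency on compact sets, for an increasing score and under continuity conditions, comes from one estimate on the number of observations in a small ball. Normality, in a smooth location–scale model, comes from conditioning on the smoothing ball. Two of the original claims need correction, as we show by examples. Consistency needs a preliminary scale that stays uniformly away from $0$ and $\infty$, which we verify for the local MAD. Under heteroscedasticity the limit theorem contains an additional term, which we compute.

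*AMS Subject Classification:* Primary 62G08, Secondary 62G20, 62G35.

*Key words and phrases:* Local $M$-estimators, Nearest neighbors, Riemannian manifolds, Uniform consistency, Asymptotic bias.

## 1 Introduction

A local average can be ruined by one outlying response, and the usual remedy is a local $M$-estimator. For Euclidean regressors, scale equivariant versions were developed by Härdle and Tsybakov (1988) and Boente and Fraiman (1989). Pelletier (2006) adapted kernel regression to closed manifolds. Henry and Rodriguez (2009), cited below as HR, combined the two ideas. Their main results are strong uniform consistency (their Theorem 3.3) and asymptotic normality (their Theorems 4.1 and 4.3).

HR handle a fixed bandwidth first and then transfer the results to nearest neighbors. For consistency, the transfer sandwiches a monotone kernel and uses arguments of Devroye and Wagner (1977) and Boente and Fraiman (1991). For normality, it uses a central limit theorem for the nearest neighbor radius, which involves a curvature expansion of the volume of balls. The random bandwidth and the estimated scale are then removed by referring to Boente and Fraiman (1990). Henry, Muñoz and Rodriguez (2011) follow the same route for density estimation. Portier (2021) treats Euclidean nearest neighbors through a functional central limit theorem with bracketing entropy.

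The proofs below need no transfer step and no empirical process theory. They rest on three observations.

1. On one event of probability one, all small balls that are not too small contain the expected number of observations, to first order. After that, consistency is a deterministic argument about weak convergence on the line and in the plane.
2. Given the smoothing ball and the indices of the points inside it, those observations are i.i.d. This holds for both kinds of weights, so one ordinary central limit theorem serves both.
3. The centered score has a derivative in the scale that is bounded in $L^2$. Integrating this derivative removes the estimated scale, however slowly it converges.

These devices have precedents. Devroye and Wagner (1980) reduced Riemann integrable kernels to counts, and Wu and Wu (2020) did so on manifolds. Consistency uniformly in the bandwidth is the subject of Einmahl and Mason (2005). The sign argument for monotone scores goes back to Huber (1964), and Boente and Fraiman (1989) used weak continuity of the location functional. The conditional law of nearest neighbors is classical; see Kaufmann and Reiss (1992). Bounding a supremum by the integral of a derivative is also standard; see Ibragimov and Has'minskii (1981). Our contribution is to combine these into a complete short proof, and to make two corrections.

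The first correction concerns the scale. HR assume that it converges pointwise, but their proof uses uniform bounds, and pointwise convergence alone is not enough. We prove the bounds for the local MAD and for continuous scale functionals. The second concerns the bias. The mean stated in HR omits a term that can appear when the regression and scale functions both vary. Such a term is familiar in local constant quantile regression; see Yu and Jones (1997). We obtain the correct expansion under HR's hypotheses, read as in Remark 4.1, and recover their limit law whenever the omitted term is negligible.

Section 2 fixes notation. Sections 3 and 4 state the results, and Section 5 contains the counterexamples. The Appendix contains the proofs.

## 2 Local $M$-estimates on a manifold

### 2.1 Preliminaries

Let $(M,g)$ be a complete $d$-dimensional Riemannian manifold without boundary and with positive injectivity radius. Write $d_g$ for its distance and $\nu_g$ for its volume. We identify $T_pM$ with $\mathbb R^d$ through an orthonormal basis, and $\omega$ denotes the volume of the Euclidean unit ball.

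The volume density $\theta_p$ is defined by $d\nu_g=\theta_p(\exp_p u)\,du$ in normal coordinates at $p$. In these coordinates $g_{ij}=\delta_{ij}+O(\|u\|^2)$. Hence, uniformly for $p$ in a compact set,

$$\theta_p(q)=1+O\big(d_g(p,q)^2\big)\qquad\text{as } d_g(p,q)\to0. \tag{1}$$

In particular, a ball of radius $s\to0$ has volume $(1+o(1))\,\omega s^d$, locally uniformly in its center. By comparing volumes, a maximal $1/n$-separated subset of a compact set has $O(n^d)$ points. No other geometry is needed.

### 2.2 The robust regression estimators

Let $(y_i,\mathbf x_i)$, $i\ge1$, be i.i.d. copies of $(y,\mathbf x)\in\mathbb R\times M$. The regressor has density $f$ with respect to $\nu_g$, and $F(\cdot|q)$ is the distribution function of $y$ given $\mathbf x=q$. The target $r(q)$ is its center of symmetry.

The bandwidth $s_n(p)$ is one of the following.

- *Kernel weights:* $s_n(p)=h_n$, a deterministic sequence.
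- *Nearest neighbor weights:* $s_n(p)$ is the $k_n$-th smallest of the distances $d_g(p,\mathbf x_i)$, $i\le n$.

In both cases put

$$W_i(p)=\frac{K\big(d_g(p,\mathbf x_i)/s_n(p)\big)}{\theta_{\mathbf x_i}(p)},\qquad F_n(t|p)=\frac{\sum_{i\le n}W_i(p)\,I(y_i\le t)}{\sum_{i\le n}W_i(p)},$$

with $W_i(p)=0$ when $d_g(p,\mathbf x_i)\ge s_n(p)$. Given a score $\Psi$ and a preliminary scale $\sigma_n(p)>0$, the estimator $r_n(p)$ solves

$$\sum_{i=1}^n W_i(p)\,\Psi\Big(\frac{y_i-r_n(p)}{\sigma_n(p)}\Big)=0. \tag{2}$$

The standard scale is the local MAD, that is, the median absolute deviation from the median under $F_n(\cdot|p)$. Any choice of medians is allowed.

These definitions require some positive weight and a bandwidth below the injectivity radius. The proofs show that both hold for large $n$: almost surely and uniformly in Section 3, and with probability tending to one in Section 4.

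## 3 Consistency

Fix a compact set $M_0\subset M$ and consider the following assumptions.

**C1.** $\Psi$ is odd, bounded, continuous and strictly increasing. For $p\in M_0$, $F(\cdot|p)$ is symmetric about $r(p)$.

**C2.** For $p\in M_0$, $F(\cdot|p)$ is continuous and $f(p)>0$. The functions $f$ and $q\mapsto F(t|q)$, $t\in\mathbb R$, are continuous at each point of $M_0$.

**C3.** $K:[0,\infty)\to[0,\infty)$ is a bounded Borel function that is continuous almost everywhere and vanishes on $[1,\infty)$. Moreover $K_0=\int_{\mathbb R^d}K(\|u\|)\,du>0$.

**C4.** For kernel weights, $h_n\to0$ and $nh_n^d/\log n\to\infty$. For nearest neighbor weights, $k_n/n\to0$ and $k_n/\log n\to\infty$.

**C5.** Almost surely, $\liminf_n\inf_{p\in M_0}\sigma_n(p)>0$ and $\limsup_n\sup_{p\in M_0}\sigma_n(p)<\infty$.

**Remark 3.1.** Conditions C1–C4 follow from the hypotheses of HR's Theorem 3.3. We do not need their differentiability of $\Psi$ and $f$, their Lipschitz conditions on $K$ and $F$, or their monotonicity of $K$.

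Condition C5 is the bound used in the second step of their proof. Their stated hypothesis H8 is that $\sigma_n(p)\to\sigma(p)$ almost surely for each $p$. Example 5.1 shows that H8 does not suffice for arbitrary scale estimators. Proposition 3.2 verifies C5 for the local MAD without any further assumption.

**Theorem 3.1.** *Under C2–C4, for both kinds of weights,*

$$\sup_{p\in M_0}\ \sup_{t\in\mathbb R}|F_n(t|p)-F(t|p)|\to0\quad\text{a.s.}$$

**Proposition 3.2.** *Under C2–C4, condition C5 holds in each of the following cases.*

a) *$\sigma_n(p)$ is the local MAD.*

b) *$\sigma_n(p)=S(F_n(\cdot|p))$, where at each $F(\cdot|p)$, $p\in M_0$, the functional $S$ is positive, finite and continuous for the supremum distance.*

**Theorem 3.3.** *Under C1–C5, for both kinds of weights,*

$$\sup_{p\in M_0}|r_n(p)-r(p)|\to0\quad\text{a.s.}$$

*In particular, C1–C4 suffice when the scale is the local MAD.*

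**Remark 3.2.** The same proofs apply to any data-driven bandwidth such that, almost surely, $\sup_{M_0}s_n\to0$ and $\inf_{M_0}ns_n^d/\log n\to\infty$.

## 4 Asymptotic normality

Fix $p\in M$. For nearest neighbor weights, define $h_n$ by $k_n=n\omega f(p)h_n^d$. The assumptions are now as follows.

**N1.** $\Psi$ is odd, bounded and $C^2$, and $\Psi''(t)=O(|t|^{-2-\epsilon})$ as $|t|\to\infty$, for some $\epsilon>0$.

**N2.** $f$ and $r$ are $C^2$ near $p$, and $f(p)>0$.

**N3.** For $q$ near $p$, $F(t|q)=F_0\big((t-r(q))/\sigma(q)\big)$, where $F_0$ is symmetric and $\sigma$ is positive and continuous at $p$. The function $\gamma(c)=\int\Psi'(cz)\,dF_0(z)$ satisfies $\gamma(1)\ne0$.

**N4.** $K$ satisfies C3, $nh_n^d\to\infty$, and $n^{1/(d+4)}h_n\to\beta\in[0,\infty)$.

**N5.** $r_n(p)\to r(p)$ and $\sigma_n(p)\to\sigma(p)$ in probability.

**Remark 4.1.** These conditions follow from the hypotheses of HR's Theorems 4.1 and 4.3, with two of their conventions made explicit. First, $\Psi$ is odd. This is part of their H1, and their proof treats the score as centered. Second, $K$ satisfies their H6 for nearest neighbors too. Their Theorem 4.3 is deduced from results that assume H6, and its constants are integrals over the unit ball. We use neither monotonicity of $\Psi$ nor smoothness of $K$.

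Put $\phi=f\cdot(r-r(p))$ and

$$L(p)=\sum_{j=1}^d\frac{\partial^2(\phi\circ\exp_p)}{\partial u_j^2}(0),\qquad \mu_2=\frac1{K_0}\int K(\|u\|)\,u_1^2\,du .$$

The mean and variance stated in HR are

$$b(p)=\beta^{(d+4)/2}\,\frac{\mu_2L(p)}{2f(p)},\qquad V(p)=\frac{\sigma^2(p)}{f(p)}\,\frac{\int\Psi^2\,dF_0}{\gamma(1)^2}\,\frac{\int K^2(\|u\|)\,du}{K_0^2}.$$

The additional term is $D_n=D\big(s_n(p),1/\sigma_n(p)\big)$, where

$$D(s,\tau)=\frac{s}{K_0\gamma(1)}\int K(\|u\|)\,\langle\nabla r(p),u\rangle\,\gamma\big(\tau\sigma(\exp_p su)\big)\,du .$$

**Theorem 4.1.** *Under N1–N5, for both kinds of weights,*

$$\sqrt{nh_n^d}\,\big(r_n(p)-r(p)\big)=Y_n+(1+o_P(1))\sqrt{nh_n^d}\,D_n,\qquad Y_n\xrightarrow{\mathcal D}N\big(b(p),V(p)\big).$$

**Theorem 4.2.** *Assume N1–N5, with either kind of weights.*

a) *If $\sqrt{nh_n^d}\,D_n\to0$ in probability, then $\sqrt{nh_n^d}(r_n(p)-r(p))\xrightarrow{\mathcal D}N(b(p),V(p))$. This is the case if $\sigma$ is constant near $p$ or if $\nabla r(p)=0$.*

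b) *If $\sigma$ is differentiable at $p$, then $\sqrt{nh_n^d}(r_n(p)-r(p))\xrightarrow{\mathcal D}N(b(p)+b_\sigma(p),V(p))$, where*

$$b_\sigma(p)=\beta^{(d+4)/2}\,\mu_2\,\frac{\gamma'(1)}{\gamma(1)}\,\frac{\langle\nabla r(p),\nabla\sigma(p)\rangle}{\sigma(p)} .$$

c) *Let $\kappa(q)=E\big[\Psi'\big((y-r(p))/\sigma(p)\big)\,\big|\,\mathbf x=q\big]$. If $\kappa$ is differentiable at $p$ and $\gamma'(1)\neq0$, then $\sigma$ is differentiable at $p$.*

For nearest neighbors, normalizing by $\sqrt{k_n}$ multiplies the mean by $(\omega f(p))^{1/2}$ and the variance by $\omega f(p)$. This turns $b(p)$ and $V(p)$ into the constants of HR's Theorem 4.3.

**Remark 4.2.** HR assume that $\kappa$ is $C^2$. So under their hypotheses, if $\gamma'(1)\ne0$, their limit law is correct exactly when $b_\sigma(p)=0$. The missing term comes from the sum $T_{2n}$ in their proof, which is discarded there. If $\gamma'(1)=0$, Theorem 4.1 still applies, but there may be no limit law at all (Example 5.3).

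## 5 Examples

In these examples $M=\mathbb R$, $h_n=n^{-1/5}$, and $K$ is any kernel allowed in HR. They are not used in the proofs.

**Example 5.1 (pointwise convergence of the scale is not enough).** Let $\mathbf x$ be standard normal, and let $y$ be standard Cauchy and independent of $\mathbf x$. Take $\Psi=\arctan$ and $M_0=[0,1]$, so that $r=0$ and the conditional MAD is $1$. Set $\sigma_n(p)=1$, except that $\sigma_n(1/n)=c_n$. For each $p$ we have $\sigma_n(p)=1$ eventually, and HR's hypotheses H1–H8 a) hold.

For a fixed sample, the root of (2) tends to the weighted mean of the $y_i$ as the scale tends to infinity. So if $c_n$ grows fast enough, $r_n(1/n)$ differs from that weighted mean by $o_P(1)$. Given the regressors, the weighted mean is standard Cauchy. Hence $\sup_{M_0}|r_n-r|$ does not tend to zero, even in probability.

In the next two examples $p=0$, $\mathbf x$ is uniform on $[-1,1]$ and $r(q)=q$. Thus $\beta=1$ and $b(0)=0$. Consistency of $r_n(0)$ follows from Theorem 3.3 with $M_0=\{0\}$.

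**Example 5.2 (the extra bias).** Let $F_0$ be standard normal, $\sigma(q)=e^q$, $\sigma_n(0)=1$ and $\Psi=\arctan$. All hypotheses of HR's Theorem 4.1 hold, and it predicts a centered limit. However,

$$\gamma'(1)=-2\int \frac{z^2}{(1+z^2)^2}\,dF_0(z)<0,$$

so the limit has mean $b_\sigma(0)=\mu_2\gamma'(1)/\gamma(1)<0$. The same conclusion holds for nearest neighbors with $k_n=\lceil n^{4/5}\rceil$.

**Example 5.3 (no limit law).** Let $F_0$ be uniform on $[-1,1]$. Let $\Psi$ be odd and smooth, with $\Psi'=1$ on $[0,1]$, $\Psi'$ strictly decreasing on $[1,\infty)$, and $\Psi'(t)=e^{-t}$ for large $t$. Then $\gamma(c)=\Psi(c)/c$, so $\gamma'(1)=0$ and $\gamma'(\tau)<0$ for $\tau>1$.

Near $0$, take $\sigma(q)=1-\sqrt{\max(q,0)}$, which is Hölder of order $1/2$, as HR require. For small $q\geq0$ we have $\kappa(q)=1$, and for $q\le0$ we have $\kappa(q)=\{\Psi(q+1)-\Psi(q-1)\}/2$. Thus $\kappa$ is $C^2$ near $0$. For fixed $\tau>1$,

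$$D(h_n,\tau)=\frac{h_n}{K_0}\int_0^1K(u)\,u\,\big\{\gamma\big(\tau-\tau\sqrt{h_nu}\big)-\gamma(\tau)\big\}\,du$$

is asymptotic to a positive multiple of $h_n^{3/2}$. Since $\sqrt{nh_n}\,h_n^{3/2}=n^{1/10}$, we can let $\tau_n\downarrow1$ so slowly that $\sqrt{nh_n}\,D(h_n,\tau_n)\to\infty$. With $\sigma_n(0)=1/\tau_n$, all hypotheses of HR's Theorem 4.1 hold. Yet our Theorem 4.1 gives $\sqrt{nh_n}\,r_n(0)\to\infty$ in probability.

## 6 Concluding Remarks

The two families of estimators do not need separate theories. The consistency proof sees the bandwidth only through its size. The normality proof also uses that the observations inside the smoothing ball are conditionally i.i.d. Curvature enters only through (1). In particular, the limit law of the nearest neighbor radius (Theorem 4.2 of HR) is not needed, and we do not reprove it.

## Appendix

We write $\Rightarrow$ for weak convergence. Let $T=\mathbb Q\cup\{\infty\}$, put $F(\infty|q)=1$, and define

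$$N_n(q,s,t)=\#\{i\le n:\ d_g(q,\mathbf x_i)\le s,\ y_i\le t\}.$$

**Lemma A.** *Assume C2. There is an event $\Omega_0$ of probability one on which the following holds. Whenever, along a subsequence, $p_n\in M_0$, $p_n\to p$, $s_n\to0$ and $ns_n^d/\log n\to\infty$, we have along that subsequence*

$$\frac{N_n(p_n,s_n,t)}{n\omega s_n^d}\to f(p)F(t|p)\qquad\text{for all }t\in T.$$

**Proof.** Bernstein's inequality says that a binomial variable $N$ satisfies

$$P\big(|N-EN|>\sqrt{2a\,EN}+a\big)\le2e^{-a},\qquad a>0.$$

Apply it with $a=(d+4)\log n$ to the counts $N_n(q,j/n,t)$. Here $q$ ranges over a $1/n$-net of $M_0$ with $O(n^d)$ points, $1\le j\le n$, and $t$ ranges over the first $n$ elements of an enumeration of $T$. There are $O(n^{d+2})$ such counts. By the Borel–Cantelli lemma, almost surely all of them satisfy $|N-EN|\le\sqrt{2a\,EN}+a$ for large $n$. This event is $\Omega_0$.

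Choose $q_n$ in the net within $1/n$ of $p_n$, and put $j_n=\lfloor ns_n\rfloor$. By the triangle inequality,

$$N_n\Big(q_n,\frac{j_n-1}n,t\Big)\le N_n(p_n,s_n,t)\le N_n\Big(q_n,\frac{j_n+2}n,t\Big).$$

Since $ns_n\to\infty$, both outer radii are $(1+o(1))s_n$. The expectation of each outer count is $n$ times the integral of $fF(t|\cdot)$ over its ball. By (1) and C2, this equals $n\omega s_n^d\{f(p)F(t|p)+o(1)\}$. On $\Omega_0$ the deviation from it is $O\big(\sqrt{ns_n^d\log n}+\log n\big)=o(ns_n^d)$. □

In the next three proofs we fix an outcome in $\Omega_0$. Since $M_0$ is compact, a uniform assertion that fails must fail along a subsequence, at points $p_n\in M_0$ converging to some $p\in M_0$. It is therefore enough to work along such a subsequence.

**Proof of Theorem 3.1.** The bandwidths $s_n=s_n(p_n)$ satisfy the conditions of Lemma A. For kernel weights this is C4. For nearest neighbors, let $\rho_n^d=k_n/(n\omega f(p))$. The lemma gives $N_n(p_n,c\rho_n,\infty)/k_n\to c^d$ for every $c>0$. Hence $s_n/\rho_n\to1$, and C4 applies again.

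Let $U_i=d_g(p_n,\mathbf x_i)/s_n$, and let $Q_n$ be the empirical law of the pairs $(U_i,y_i)$ with $U_i\le1$. For $0<u\le1$ and $t\in T$, the lemma gives

$$Q_n\big([0,u]\times(-\infty,t]\big)=\frac{N_n(p_n,us_n,t)}{N_n(p_n,s_n,\infty)}\to u^dF(t|p).$$

So $Q_n$ converges weakly to the law of an independent pair $(U,Y)$ with $P(U\le u)=u^d$ and $Y\sim F(\cdot|p)$. The functions $K(u)$ and $K(u)I(y\le t)$ are bounded and almost everywhere continuous under this law, and $EK(U)=K_0/\omega>0$. By (1), $\theta_{\mathbf x_i}(p_n)\to1$ uniformly over the indices with $U_i\le1$. Therefore

$$F_n(t|p_n)\to\frac{E[K(U)I(Y\le t)]}{EK(U)}=F(t|p),\qquad t\in\mathbb R. \tag{3}$$

Also $F(t|p_n)\to F(t|p)$, by C2. As $F(\cdot|p)$ is continuous, both convergences are uniform in $t$ by Pólya's theorem. □

**Proof of Proposition 3.2.** We must show that $\sigma_n(p_n)$ tends neither to $0$ nor to $\infty$. Part b) follows at once from the uniform convergence in (3).

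For a), choose $R$ so that $F(\cdot|p)$ gives mass more than $1/2$ to $[-R,R]$. Choose $\eta>0$ so that it gives mass at most $1/4$ to every closed interval of length $2\eta$. For large $n$, the corresponding masses under $F_n(\cdot|p_n)$ are more than $1/2$ and less than $1/2$. Its medians then lie in $[-R,R]$, and its MAD lies in $[\eta,2R]$. □

**Proof of Theorem 3.3.** By C5, we may pass to a further subsequence along which $\sigma_n(p_n)\to\sigma_*\in(0,\infty)$. Let $G_n$ be either $F_n(\cdot|p_n)$ or $F(\cdot|p_n)$. In both cases $G_n\Rightarrow F(\cdot|p)$. Since $\Psi$ is bounded and continuous, Slutsky's lemma gives, for every $a$,

$$\lambda_n(a):=\int\Psi\Big(\frac{t-a}{\sigma_n(p_n)}\Big)dG_n(t)\ \to\ \lambda(a):=\int\Psi\Big(\frac{t-a}{\sigma_*}\Big)dF(t|p).$$

All these functions are strictly decreasing, and $\lambda(r(p))=0$ by symmetry. So for each $\eta>0$, eventually $\lambda_n(r(p)-\eta)>0>\lambda_n(r(p)+\eta)$. Thus the zero of $\lambda_n$ tends to $r(p)$. This zero is $r_n(p_n)$ for the first choice of $G_n$ and $r(p_n)$ for the second. Hence $r_n(p_n)-r(p_n)\to0$. □

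**Proof of Theorem 4.1.** By N1, $\Psi'$ has limits at $\pm\infty$, and they vanish because $\Psi$ is bounded. So $\Psi'(t)=O(|t|^{-1-\epsilon})$. It follows that $\Psi'$, $\Psi''$, $t\Psi'(t)$ and $t\Psi''(t)$ are bounded, that $\Psi''$ is uniformly continuous, and that $\gamma$ is $C^1$ on $(0,\infty)$. Since $\Psi$ and $\Psi''$ are odd and $F_0$ is symmetric,

$$\int\Psi(cz)\,dF_0(z)=\int\Psi''(cz)\,dF_0(z)=0,\qquad c>0. \tag{4}$$

Write $s_n=s_n(p)$, $W_i=W_i(p)$, $e_i=y_i-r(p)$, $\tau_n=1/\sigma_n(p)$ and $\tau_0=1/\sigma(p)$.

*Step 1: conditioning.* Let $J=\{i\le n:d_g(p,\mathbf x_i)<s_n\}$ and $m=|J|$. For $c>0$, the number of regressors within distance $ch_n$ of $p$ is binomial, with mean asymptotic to $c^dn\omega f(p)h_n^d\to\infty$. Small spheres about $p$ have probability zero, so ties may be ignored. Chebyshev's inequality now gives, for both kinds of weights,

$$s_n/h_n\to1,\qquad m/(nh_n^d)\to\omega f(p)\qquad\text{in probability.} \tag{5}$$

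We work on the event that $m\ge1$ and $s_n$ is below a small constant. Its probability tends to one.

Given $J$ and $s_n=s$, the pairs $(y_i,\mathbf x_i)$, $i\in J$, are i.i.d. with the law of $(y,\mathbf x)$ given $d_g(p,\mathbf x)<s$. Indeed, fixing $J$ imposes a separate condition on each observation, namely to lie inside or outside the ball. For nearest neighbors the same is true once we fix the index and the distance $s$ of the $k_n$-th neighbor.

Let $E_s$ denote expectation under this law, and put $W=K(d_g(p,\mathbf x)/s)/\theta_{\mathbf x}(p)$ and $e=y-r(p)$. Normal coordinates and (1) give, for $j=1,2$ and bounded Borel $\chi$,

$$E_s[W^j\chi(e)]=c_s\int K^j(\|u\|)\,f(\exp_psu)\,E[\chi(e)\,|\,\mathbf x=\exp_psu]\,\big(1+O(s^2)\big)\,du, \tag{6}$$

where $c_s=s^d/P(d_g(p,\mathbf x)<s)\to1/(\omega f(p))$ as $s\to0$. In particular, by N3, for bounded continuous $\chi$,

$$E_s[W^j\chi(\tau_0e)]\to\frac1\omega\int K^j(\|u\|)\,du\int\chi\,dF_0 . \tag{7}$$

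*Step 2: linearization.* Define

$$\Lambda(s,\tau)=E_s[W\Psi(\tau e)],\qquad Z_n(\tau)=\frac1{\sqrt m}\sum_{i\in J}\big\{W_i\Psi(\tau e_i)-\Lambda(s_n,\tau)\big\}.$$

With $\delta_n=r_n(p)-r(p)$, equation (2) reads

$$\tau_nS_n\delta_n=\Lambda(s_n,\tau_n)+\frac{Z_n(\tau_n)}{\sqrt m},\qquad S_n=\frac1m\sum_{i\in J}W_i\int_0^1\Psi'\big(\tau_n(e_i-v\delta_n)\big)\,dv. \tag{8}$$

For every real $e$ and $0\le v\le1$,

$$\big|\Psi'(\tau_n(e-v\delta_n))-\Psi'(\tau_0e)\big|\le\tau_n|\delta_n|\sup|\Psi''|+|\log(\tau_n/\tau_0)|\,\sup_t|t\Psi''(t)|.$$

The right side is $o_P(1)$ by N5. So $S_n=m^{-1}\sum_{i\in J}W_i\Psi'(\tau_0e_i)+o_P(1)$. The conditional Chebyshev inequality and (7) give

$$S_n\to K_0\gamma(1)/\omega\ne0\qquad\text{in probability.} \tag{9}$$

*Step 3: the random term.* Conditionally, $Z_n(\tau_0)$ is a normalized sum of $m$ centered, uniformly bounded i.i.d. variables. By (4) and (7), their variance $v_n$ tends in probability to $v_0=\omega^{-1}\int K^2(\|u\|)\,du\int\Psi^2dF_0$. The conditional characteristic function at $\xi$ is $\{1-\xi^2v_n/(2m)+O(m^{-3/2})\}^m$, which tends in probability to $e^{-\xi^2v_0/2}$. Taking expectations gives $Z_n(\tau_0)\xrightarrow{\mathcal D}N(0,v_0)$.

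The derivative $Z_n'(\tau)$ is the centered and normalized sum of the variables $W_ie_i\Psi'(\tau e_i)$. For $\tau\ge\tau_0/2$ these are bounded by a constant $A$, because $t\Psi'(t)$ is bounded. Hence $E[Z_n'(\tau)^2\,|\,J,s_n]\le A^2$. For $0<\eta<\tau_0/2$ we get

$$E\Big[\sup_{|\tau-\tau_0|\le\eta}|Z_n(\tau)-Z_n(\tau_0)|\ \Big|\ J,s_n\Big]\le\int_{\tau_0-\eta}^{\tau_0+\eta}E\big[|Z_n'(\tau)|\ \big|\ J,s_n\big]\,d\tau\le2A\eta .$$

Since $P(|\tau_n-\tau_0|>\eta)\to0$ and $\eta$ is arbitrary, Markov's inequality gives $Z_n(\tau_n)-Z_n(\tau_0)=o_P(1)$. Thus

$$Z_n(\tau_n)\xrightarrow{\mathcal D}N(0,v_0). \tag{10}$$

*Step 4: the mean.* Let $(s,\tau)\to(0,\tau_0)$, and write $q=\exp_psu$ and $\Delta=r(q)-r(p)=O(s)$. All remainders below are uniform in $\|u\|\le1$. Expand to second order in $\Delta$. The terms of order zero and two vanish by (4), and $\Psi''$ is uniformly continuous, so

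$$E[\Psi(\tau e)\,|\,\mathbf x=q]=\int\Psi\big(\tau\sigma(q)z+\tau\Delta\big)\,dF_0(z)=\tau\Delta\,\gamma(\tau\sigma(q))+o(s^2).$$

Moreover,

$$f(q)\Delta=\phi(q)=sf(p)\langle\nabla r(p),u\rangle+\frac{s^2}2\sum_{j,l}\frac{\partial^2(\phi\circ\exp_p)}{\partial u_j\partial u_l}(0)\,u_ju_l+o(s^2).$$

Insert both expansions in (6). In the quadratic term, replace $\gamma(\tau\sigma(q))$ by its limit $\gamma(1)$, and use $\int K(\|u\|)u_ju_l\,du=K_0\mu_2\delta_{jl}$. This yields

$$\Lambda(s,\tau)=\tau c_sf(p)K_0\gamma(1)\Big\{D(s,\tau)+s^2\,\frac{\mu_2L(p)}{2f(p)}+o(s^2)\Big\}. \tag{11}$$

Finally, divide (8) by $\tau_nS_n$ and use (5), (9) and (11):

$$\delta_n=(1+o_P(1))\Big\{D_n+h_n^2\,\frac{\mu_2L(p)}{2f(p)}+o_P(h_n^2)\Big\}+\frac{Z_n(\tau_n)}{\tau_nS_n\sqrt m}.$$

Multiply by $\sqrt{nh_n^d}$. Since $\sqrt{nh_n^d}\,h_n^2\to\beta^{(d+4)/2}$, the terms in $h_n^2$ contribute $b(p)$. By (5), (9) and (10), the last term converges to a centered normal law with variance

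$$\frac{v_0}{\omega f(p)}\Big(\frac{\omega\,\sigma(p)}{K_0\gamma(1)}\Big)^2=V(p).\qquad\square$$

**Proof of Theorem 4.2.** a) The first claim is immediate from Theorem 4.1. If $\nabla r(p)=0$, the integrand defining $D$ vanishes. If $\sigma$ is constant near $p$, that integrand is odd in $u$ for small $s$.

b) As $(s,\tau)\to(0,\tau_0)$, uniformly in $\|u\|\le1$,

$$\gamma\big(\tau\sigma(\exp_psu)\big)=\gamma(\tau\sigma(p))+s\tau_0\gamma'(1)\langle\nabla\sigma(p),u\rangle+o(s).$$

The first term contributes nothing to $D$, by symmetry. Hence

$$D(s,\tau)=s^2\mu_2\tau_0\,\frac{\gamma'(1)}{\gamma(1)}\,\langle\nabla r(p),\nabla\sigma(p)\rangle+o(s^2).$$

By (5) and N5, $\sqrt{nh_n^d}\,D_n\to b_\sigma(p)$ in probability, and Theorem 4.1 applies.

c) A first-order expansion in $r(q)-r(p)$, together with (4), gives $\kappa(q)=\gamma(\sigma(q)/\sigma(p))+o(d_g(p,q))$. So $q\mapsto\gamma(\sigma(q)/\sigma(p))$ is differentiable at $p$. Since $\gamma$ has a $C^1$ inverse near $1$ and $\sigma$ is continuous at $p$, the function $\sigma$ is differentiable at $p$. □
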